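\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theor}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remar}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kd}{\overline{K^{+}}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\ind}{\mathbf{1}}

\title{Mutual Proportional Reinsurance without Ruin:\\ Two Sharp Conditions on the Claim Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a mutual insurer that buys proportional reinsurance on original terms, pays positive fixed costs for calls and refunds, and may not be ruined. Liu, Taksar and Yuan solved the diffusion approximation. They found a threshold for the fixed cost of a call, above which an empty reserve is worthless and a small reserve $x$ is worth a multiple of $x^{\gamma}$. We determine how much of this holds in the underlying Cram\'er--Lundberg model, with claim tail $\bar F$, drift $\mu$, variance rate $\sigma^2<\infty$ and discount rate $r$.

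For unbounded claims this model has a finite threshold of its own. Above it, there is a positive level of reserve below which the only optimal policy is to cede all business forever if and only if $\int_1^\infty z^{-2}\log(1/\bar F(z))\,dz<\infty$. Next, if $\E[Y^2\log(1+Y)]<\infty$ for the claim size $Y$, the thresholds of large portfolios converge to the diffusion threshold if and only if $y^{2+2r\sigma^2/\mu^2}\bar F(y)\to\infty$. They tend to infinity if and only if this quantity tends to zero. In the latter case, for a call cost above the diffusion threshold and claims scaled by $\eps$, the error of the approximation at zero reserve is asymptotic to an explicit multiple of $\eps^{2r\sigma^2/\mu^2}$.
\end{abstract}

\section{Introduction}

A mutual insurer regulates its reserve by reinsurance, by refunds to its members, and by calls on them for funds. Liu, Taksar and Yuan \cite{LTY} combined these controls in a diffusion model with fixed and proportional costs, building on H{\o}jgaard and Taksar \cite{HT} and Cadenillas \emph{et al.} \cite{CCTZ}. Their solution depends on a threshold $\Kd$ for the fixed cost of a call. Below $\Kd$, an empty reserve has positive value and a band policy $(0,A,B,b)$ is optimal. Above it, no calls are made and a small reserve $x$ is worth $ax^\gamma$, with $0<\gamma<1$. They close by asking what happens above the threshold when ruin is prohibited, and they point to work on the Cram\'er--Lundberg model.

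In the diffusion model the prohibition is free, because the optimal reserve never reaches zero (Remark \ref{rem:free}). With unbounded claims, however, every positive retention risks a deficit, and the members must cover it. We therefore study the question in the compound Poisson model from which the diffusion was derived. Two sharp limits to the conclusions of \cite{LTY} emerge.

The first concerns small reserves. Let the claims be unbounded with finite variance, and let the call cost exceed the threshold of the compound Poisson model. We prove that the value vanishes on a whole interval $[0,x_*)$ exactly when
\begin{equation}\label{eq:I}
I=\int_1^\infty\frac{\log(1/\bar F(z))}{z^2}\,dz
\end{equation}
is finite. On that interval the mutual must cede all its business and never makes a refund. This happens for Pareto and lognormal claims, and for Weibull claims of shape less than one. When $I=\infty$ the value of a positive reserve is positive, but it decays faster than every power of $x$, at a rate that we identify.

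The second concerns the threshold itself. Assume a logarithmic moment beyond the second. We prove that $\Kd$ is the limit of the thresholds of large portfolios if and only if the tail is \emph{heavier} than $y^{-2-2r\sigma^2/\mu^2}$. For lighter tails, including exponential ones, the thresholds tend to infinity. In that case, for call costs above $\Kd$, the value functions still converge, but the error at zero has exact order $\eps^{2r\sigma^2/\mu^2}$, where $\eps$ is the scale of a claim. The exponent can be arbitrarily small.

Alternatives between recapitalization and ruin were found for diffusions by L{\o}kka and Zervos \cite{LZ} and Paulsen \cite{Pa}. Jump models without reinsurance are treated by Avram \emph{et al.} \cite{AGLW} and Loeffen and Palmowski \cite{LP}, among others, and Junca \emph{et al.} \cite{JMP} combine compulsory injections with a fixed dividend cost. Eisenberg and Schmidli \cite{ES} and Luo and Taksar \cite{LT} minimize the cost of injections by reinsurance, without dividends. Aljaberi \emph{et al.} \cite{AKM} have all three controls in a Cram\'er--Lundberg model, with proportional injection costs. As for the diffusion limit, B\"auerle \cite{Ba} proves convergence of the values with reinsurance and bounded dividend rates. Cohen and Young \cite{CY} obtain a uniform error $O(\eps)$ for light-tailed claims, without reinsurance or injections. The analogue of their bound fails here when $2r\sigma^2<\mu^2$. We know of no earlier occurrence of either tail condition in these problems.

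We work with sub- and supersolutions, as do Azcue and Muler \cite{AM} and \cite{CY}. The device of shifting the no-call value function is taken from \cite{LTY}. An integral test that decides whether a solution can vanish on an interval is familiar from elliptic equations (e.g., V\'azquez \cite{Va}).

Section 2 sets up the model and the comparison tools. Section 3 treats small reserves, and Section 4 the diffusion limit. Section 5 concludes.

\section{The Model}

\subsection{Feasible Control}

Claims arrive according to a Poisson process $N(t)$ of intensity $\lambda$. Their sizes are independent copies of $Y>0$, with $\E Y^2<\infty$, and the premium rate is $p$. Put
\[
\bar F(y)=\mathbb P(Y>y),\qquad \nu=\E Y,\qquad \mu=p-\lambda\nu>0,\qquad \sigma^2=\lambda\E Y^2 .
\]
The filtration is generated by $R(t)=pt-\sum_{i\le N(t)}Y_i$. A control $U$ consists of a predictable retention $u(t)\in[0,1]$, increasing stopping times $\tau_i\to\infty$ (possibly infinite), and nonzero $\mathcal F_{\tau_i}$-measurable impulses $\xi_i$. Positive impulses are calls and negative ones are refunds. The reserve is
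\[
X(t)=x+\int_0^t u(s)\,dR(s)+\sum_{\tau_i\le t}\xi_i .
\]
The control is admissible for $x\in\mathbb R$ if $X(t)\ge0$ for all $t\ge 0$ and $\E\sum e^{-r\tau_i}(1+|\xi_i|)<\infty$, where $r>0$. Thus every deficit is met by an immediate call.

\subsection{Cost Structure and Value Function}

The costs are those of \cite{LTY}, with $K$ written for their $K^+$:
\[
g(\xi)=K\ind_{\xi>0}+c^+\xi^++K^-\ind_{\xi<0}-c^-\xi^-,\qquad K,K^->0,\quad 0<c^-<c^+ .
\]
We reverse the sign and maximize:
\[
W(x)=W_K(x)=\sup_U\,\E\Big[-\sum_i e^{-r\tau_i}g(\xi_i)\Big].
\]
The strong Markov property is used in two standard ways. First, controls may be concatenated; simultaneous impulses are merged, which costs nothing because $g$ is subadditive. Second, the conditional payoff from a stopping time onward is at most $W$ at the current reserve.

The function $W$ is nondecreasing, and for $x\ge0$
\begin{equation}\label{eq:basic}
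(c^-x-K^-)^+\le W(x)\le c^-(x+\mu/r).
\end{equation}
For the lower bound take $u=0$. For the upper bound, integrate $e^{-rt}X(t)\geq 0$ by parts and use $-g(\xi)\le-c^-\xi$. Define the \emph{net cost of a call} by
\[
P=P(K)=K-\sup_{y\ge0}\,[W_K(y)-c^+y]\le K .
\]
A control that starts with a call at reserve $x$ earns at most $c^+x-P$, and $W(x)=c^+x-P$ for $x<0$.

Both $W_K(x)$ and the supremum above are finite, convex and nonincreasing in $K$, and hence continuous on $(0,\infty)$. In particular $P(K)$ is continuous and strictly increasing. The \emph{threshold} of the model is
\[
\Kh=\inf\{K>0:W_K(0)=0\}\in[0,\infty].
\]
For $K>0$ we have $W_K(0)=0$ exactly when $K\ge\Kh$. In that case $P(K)\ge0$, since a call may be made at zero.

\subsection{Variational Inequalities and Two Explicit Policies}

Put
\[
\A^u\phi(x)=pu\phi'(x)+\lambda\E[\phi(x-uY)-\phi(x)]-r\phi(x).
\]
Between jumps, $X$ is nondecreasing and absolutely continuous. Dynkin's formula therefore holds for functions that are Lipschitz on each side of zero, with any bounded Borel version of $\phi'$.

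\begin{prop}\label{comp}
Let $\phi(x)=c^+x-d$ for $x<0$, where $d\in\mathbb R$. Let $\phi$ be nonnegative, nondecreasing and Lipschitz on $[0,\infty)$ in (a), and on $[0,\ell]$ in (b).

(a) Suppose that $\A^u\phi\le0$ on $[0,\infty)$ for all $u\in[0,1]$, and that $\phi(x)\ge\phi(y)-g(y-x)$ for all $x\in\mathbb R$ and $y\ge0$. Then $W\le\phi$.

(b) Suppose that $d=P$, $0<\ell\le\min(K^-/c^-,P/c^+)$ and $\phi(\ell)\ge W(\ell)$. If $\A^u\phi\le0$ on $[0,\ell)$ for all $u\in[0,1]$, then $W\le\phi$ on $[0,\ell]$.
\end{prop}

\begin{proof}
For (a), Dynkin's formula gives
\[
\phi(x)\ge\E\Big[e^{-rt}\phi(X(t))-\sum_{\tau_i\le t}e^{-r\tau_i}g(\xi_i)\Big].
\]
Drop the first term and let $t\to\infty$.

For (b), let $\tau$ be the first time that the reserve reaches $\ell$ or a call is made. Let $\hat X\le\ell$ be the reserve at $\tau$, after any claim and before any impulse. Refunds before $\tau$ have size at most $K^-/c^-$, so they earn nothing, and they do not increase $\phi$. The payoff from $\tau$ onward is at most $W(\ell)$ if $\hat X=\ell$, and at most $c^+\hat X-P$ otherwise. In both cases it is at most $\phi(\hat X)$. Finally, $\E[e^{-r\tau}\phi(\hat X);\tau<\infty]\le\phi(x)$ by Dynkin's formula.
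\end{proof}

Since $\A^0\phi=-r\phi\le0$, only $u>0$ needs checking.

\begin{prop}\label{finite}
If $Y$ is unbounded, then $\Kh\le c^-\mu/(\lambda\bar F(\mu/r))<\infty$.
\end{prop}

\begin{proof}
Let $K$ equal this bound, and take $\phi(x)=c^-x$ for $x\ge0$ and $d=K$. Then $\A^u\phi(x)\le c^-(u\mu-rx)-\lambda K\bar F(x/u)$. This is nonpositive both when $x/u\ge\mu/r$ and when $x/u<\mu/r$. Apply Proposition \ref{comp}(a).
\end{proof}

For the lower bounds, put
\[
\kappa(q,z)=pq/z+\lambda\E[(1-Y/z)_+^q-1].
\]

\begin{prop}\label{pol}
Let $d\ge\max(P,0)$.

(a) For $x>0$, we have $W(0)\ge e^{-(\lambda+r)x/p}\,W(x)-(\lambda x/p)(d+c^+\nu)$.

(b) Let $0<y\le z$, $q>0$, $0\le h\le W(y)$ and $D\ge0$. Suppose that
\[
h(t/y)^q[\kappa(q,z)-r]-\lambda\E[d+c^+t(Y/z-1);\,Y>z]\ge-D\qquad(0<t<y).
\]
Then $W(x)\ge h(x/y)^q-D/r$ for $0<x\le y$.
\end{prop}

\begin{proof}
For (a), use $u=1$ until time $x/p$ or the first claim. A claim comes first with probability at most $\lambda x/p$, and the value after it is at least $-d-c^+Y$.

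For (b), use $u(t)=X(t-)/z$ until the reserve leaves $(0,y)$. Let $\phi(x)=h(x/y)^q$ on $[0,y]$ and $\phi(x)=c^+x-d$ for $x<0$. The hypothesis says that $\A^u\phi\ge-D$ under this control, and $\phi\le W$ at the exit point. Dynkin's formula applies because $\phi$ and $x\phi'$ are bounded on $(0,y)$, and it gives the result.
\end{proof}

\subsection{The Diffusion Solution}

Replace $R$ by a Brownian motion with drift $\mu$ and variance rate $\sigma^2$, and put
\[
\omega=\frac{2r\sigma^2}{\mu^2},\qquad \gamma=\frac{\omega}{1+\omega},\qquad x_0=\frac{\sigma^2(1-\gamma)}{\mu}.
\]
Let $w$ be the value without calls; it is $-v$ in the notation of \cite{LTY}. We use the following properties of its explicit form (\cite{CCTZ}, \cite[Section 3]{LTY}). There are $a>0$ and $0<\bar B<\bar b$, with $x_0<\bar b$, such that:
\begin{itemize}
\item[(W1)] $w(x)=ax^\gamma$ on $[0,x_0]$. The derivative $w'$ is positive and continuous on $(0,\infty)$ and equals $c^-$ on $[\bar b,\infty)$. On $(0,\bar b)$, $w''$ is continuous and nondecreasing, and $0\le w''(\bar b-)<\infty$.
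\item[(W2)] $\mu uw'+\frac12\sigma^2u^2w''-rw\le0$ on $(0,\bar b)$ for $u\in[0,1]$, with equality at $u^*(x)=\min(x/x_0,1)$.
\item[(W3)] $w(x)-w(y)\ge c^-(x-y)-K^-$ for $0\le y<x$, with equality at $(y,x)=(\bar B,\bar b)$.
\end{itemize}
The threshold of \cite{LTY} is
\[
\Kd=\int_0^\infty(w'(x)-c^+)^+dx=w(\bar A)-c^+\bar A,\qquad\text{where } w'(\bar A)=c^+ .
\]
With calls, the value is $w$ if $K\ge\Kd$, and $w(\cdot+S^*)$ for some $S^*>0$ otherwise. So $\Kd$ is the least call cost at which an empty reserve is worthless, and $\Kh$ is its exact counterpart.

\begin{remar}\label{rem:free}
The case $K>\Kd$ is interpreted in \cite{LTY} as bankruptcy. However, $u^*(x)/x\le1/x_0$. Under the optimal policy, $\log X$ therefore has bounded coefficients between refunds, and each refund restarts the reserve at $\bar B>0$. A positive reserve never reaches zero, and the same policy stays optimal when ruin is prohibited.
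\end{remar}

\section{Small Reserves above the Threshold}

Throughout this section $Y$ is unbounded. Define
\[
\bar G(z)=\frac{\E[Y;Y>z]}{\nu},\qquad Q(s)=\inf\{z\ge0:\bar G(z)\le e^{-s}\},\qquad \Psi(s)=\int_1^s\frac{dt}{Q(t)} .
\]
The function $Q$ is positive and nondecreasing on $(0,\infty)$, and tends to infinity. Let $\rho$ be the positive root of Lundberg's equation
\[
p\rho+\lambda(\E e^{-\rho Y}-1)=r .
\]
The left side is strictly increasing in $\rho\geq 0$.

\begin{theor}\label{T1}
Let $Y$ be unbounded with $\E Y^2<\infty$, let $K>\Kh$, and let $I$ be given by \eqref{eq:I}.

(i) If $I<\infty$, there is $x_*\in(0,K^-/c^-]$ such that $W=0$ on $[0,x_*)$ and $W>0$ on $(x_*,\infty)$. For $0\le x<x_*$, the only optimal control, up to null sets, is $u=0$ with no impulses.

(ii) If $I=\infty$, then $W>0$ on $(0,\infty)$. As $x\downarrow0$, we have $W(x)=O(x^n)$ for every $n$, and
\[
\Psi\big(\log(1/W(x))\big)\sim\rho\log(1/x).
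\]
\end{theor}

The proof rests on three propositions. Observe first that
\begin{equation}\label{eq:equiv}
\Psi(\infty)<\infty\iff I<\infty .
\end{equation}
Indeed, writing $1/Q(s)=\int_{Q(s)}^\infty z^{-2}dz$ gives $\Psi(\infty)=\int_0^\infty(\log(1/\bar G(z))-1)^+z^{-2}dz$. The integrand vanishes near zero. For $z\ge1$ we have $\bar F(z)\le\nu\bar G(z)\le(\E Y^2\,\bar F(z))^{1/2}$, and \eqref{eq:equiv} follows.

\subsection{The Lower Bound}

\begin{prop}\label{low}
If $\Psi(\infty)=\infty$, then $W>0$ on $(0,\infty)$. Moreover, for every $\beta>\rho$ there is $C$ such that $\Psi(\log(1/W(x)))\le\beta\log(1/x)+C$ whenever $x>0$ and $W(x)\le e^{-1}$.
\end{prop}

\begin{proof}
Fix $\beta'\in(\rho,\beta)$. By dominated convergence,
\[
\kappa(\beta'z,z)\to p\beta'+\lambda(\E e^{-\beta'Y}-1)>r\qquad(z\to\infty).
\]
Put $y_0=(K^-+1)/c^-$ and $C_1=\lambda\nu(K+c^+y_0)/r$. Choose $s_1\ge1$ so large that
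\[
Q(s_1)\ge\max(1,y_0),\qquad \kappa(\beta'z,z)\ge r\ \text{ for }z\ge Q(s_1),\qquad e^{-\beta'/\beta}-C_1e^{-s_1}\ge e^{-1}.
\]
Let $z_j=Q(s_1+j)$ and $y_{j+1}=y_j\exp(-1/(\beta z_j))$.

We claim that $W(y_j)\ge e^{-j}$. For $j=0$ this follows from \eqref{eq:basic}. Assume it for $j$, and apply Proposition \ref{pol}(b) with $y=y_j$, $z=z_j$, $q=\beta'z_j$, $h=e^{-j}$ and $d=K$. Since $z_j\ge1$ and $\bar G(z_j)\le e^{-s_1-j}$, we may take $D=rC_1e^{-s_1-j}$. Hence
\[
W(y_{j+1})\ge e^{-j}\big(e^{-\beta'/\beta}-C_1e^{-s_1}\big)\ge e^{-j-1}.
\]

Next, $\beta\log(y_0/y_j)=\sum_{i<j}1/Q(s_1+i)\ge\Psi(s_1+j)-\Psi(s_1)$, so $y_j\to0$. For $y_{j+1}\le x\le y_j$ we have $\log(1/W(x))\le j+1\le s_1+j$, and $\Psi(s_1+j)\le\Psi(s_1)+\beta\log(y_0/x)$.
\end{proof}

\subsection{The Upper Bound}

Any $\phi$ of the form allowed in Proposition \ref{comp}(b) satisfies
\begin{equation}\label{eq:pen}
\A^u\phi(x)\le pu\phi'(x)-r\phi(x)-\Pi(x,u),\qquad \Pi(x,u)=\lambda\E[P+c^+(uY-x);\,uY>x].
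\end{equation}
We write $z=x/u$ for the largest claim that can be paid without a call.

\begin{prop}\label{flat}
If $K>\Kh$, then $P>0$ and $W(x)=O(x^n)$ as $x\downarrow0$, for every $n\ge1$.
\end{prop}

\begin{proof}
$1^\circ$. Take $K_1\in(\Kh,K)$, so that $0\le P(K_1)<P$. We have $W\le W_{K_1}$ and $W_{K_1}(0)=0$. Proposition \ref{pol}(a), applied at $K_1$, gives
\[
\limsup_{x\downarrow0}\frac{W(x)}x\le\frac{\lambda(P(K_1)+c^+\nu)}p<m:=\frac{\lambda(P+c^+\nu)}p .
\]
Fix $0<m_1<m_2<m$ such that $W(x)\le m_1x$ near zero.

$2^\circ$. For all small $\ell$,
\begin{equation}\label{eq:claim}
\Pi(x,u)\ge pm_2u\qquad\text{whenever } 0\le x\le\ell\text{ and } z\le pn/r .
\end{equation}
Indeed, $\Pi\ge\lambda u[P\bar F(z)+c^+\E(Y-z)^+]$, and the bracket tends to $P+c^+\nu$ as $z\downarrow0$. This proves \eqref{eq:claim} for $z$ below some $z_0>0$. For $z_0\le z\le pn/r$ we have $u\le\ell/z_0$, while $\Pi\ge\lambda P\bar F(pn/r)>0$.

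$3^\circ$. Put $x_1=(1-m_1/m_2)\ell$. Let $\phi(x)=(m_2x_1/n)(x/x_1)^n$ on $[0,x_1]$, and continue it with slope $m_2$ on $[x_1,\ell]$. Then $\phi'\le m_2$, $x\phi'\le n\phi$ and $\phi(\ell)\ge m_1\ell\ge W(\ell)$. If $z\le pn/r$, then $pu\phi'\le\Pi$ by \eqref{eq:claim}. Otherwise $pu\phi'\le pn\phi/z\le r\phi$. By \eqref{eq:pen} and Proposition \ref{comp}(b), $W\le\phi$ on $[0,\ell]$.
\end{proof}

\begin{prop}\label{up}
Let $K>\Kh$ and $0<\eta<1$, and put $\tilde Q(s)=\min\{Q((1-\eta)s),s^2\}$. For small $\ell>0$, let $s_0=(2/\eta)\log(1/\ell)$ and define $s(x)$ on $(0,\ell]$ by
\begin{equation}\label{eq:s}
\int_{s_0}^{s(x)}\frac{dt}{\tilde Q(t)}=\rho\log\frac\ell x,
\end{equation}
with $s(x)=\infty$ if there is no finite solution. Then $W(x)\le e^{-s(x)}$ on $(0,\ell]$.
\end{prop}

\begin{proof}
$1^\circ$. Let $\phi(x)=e^{-s(x)}$ on $(0,\ell]$, $\phi(0)=0$, and $\phi(x)=c^+x-P$ for $x<0$. For small $\ell$, Proposition \ref{flat} gives $W(\ell)\le\ell^{2/\eta}=\phi(\ell)$. We may also assume that $\rho\tilde Q(s_0)\ge2/\eta$. Where $s=s(x)$ is finite, \eqref{eq:s} then yields $\log(1/x)\le\eta s/2$. Decreasing $\ell$ if necessary, we obtain
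\begin{equation}\label{eq:der}
\phi'(x)=\frac{\rho\tilde Q(s)}x\,e^{-s}\le\rho s^2e^{-(1-\eta/2)s}\le\frac{\lambda c^+\nu}p\,e^{-(1-\eta)s}.
\end{equation}
Since $\phi$ is continuous on $[0,\ell]$, it is Lipschitz there. Where $\phi=0$ we take $\phi'=0$, and $\A^u\phi\le0$ follows from \eqref{eq:pen}. It remains to treat finite $s$.

$2^\circ$. Suppose that $z<\tilde Q(s)$. Then $\bar G(z)>e^{-(1-\eta)s}$. Since $c^+x\le P$, inequality \eqref{eq:der} gives
\[
\Pi(x,u)\ge\lambda c^+\nu\,u\,\bar G(z)\ge pu\phi'(x).
\]
Hence $\A^u\phi(x)\le0$.

$3^\circ$. Suppose that $z\ge\tilde Q(s)$. As $\tilde Q$ is nondecreasing, \eqref{eq:s} implies that for $0\le t\le1$
\[
\phi(tx)\le\phi(x)\,t^{\rho\tilde Q(s)}\le\phi(x)\,e^{-\rho\tilde Q(s)(1-t)} .
\]
The last expression also bounds $\phi(tx)$ for $t<0$, where $\phi(tx)<0$. Take $t=1-Y/z$ and put $\beta=\rho\tilde Q(s)/z\le\rho$. Then
\[
\A^u\phi(x)\le\phi(x)\big[p\beta+\lambda(\E e^{-\beta Y}-1)-r\big]\le0 .
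\]
Proposition \ref{comp}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume that $(1-\eta)s_0\ge1$. Whenever $s(x)$ is finite, \eqref{eq:s} gives
\begin{equation}\label{eq:fin}
\rho\log(\ell/x)\le\frac{\Psi(s(x))}{1-\eta}+1 .
\end{equation}
If $I=\infty$, then $s(x)$ is always finite by \eqref{eq:equiv}, and $s(x)\le\log(1/W(x))$. Part (ii) follows from \eqref{eq:fin} and Propositions \ref{low} and \ref{flat}, on letting $\eta\downarrow0$ and $\beta\downarrow\rho$.

If $I<\infty$, the right side of \eqref{eq:fin} is bounded. Thus $s(x)=\infty$, and $W(x)=0$, for small $x$. Put $x_*=\sup\{x\geq 0:W(x)=0\}$. By \eqref{eq:basic}, $x_*\le K^-/c^-$.

Let $0\le x<x'<x_*$, and suppose that an optimal control at $x$ makes a call with positive probability. Run it from $x'$, with its first call $\xi$ reduced by $\min(\xi,x'-x)$. The new control is admissible and has positive payoff, which contradicts $W(x')=0$. So there are no calls, and the expected number of deficits,
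\[
\lambda\,\E\int_0^\infty\ind_{u(t)>0}\,\bar F\big(X(t-)/u(t)\big)\,dt,
\]
is zero. Since $\bar F>0$, we get $u=0$ almost everywhere. Any refund is then smaller than $K^-/c^-$ and loses money.
\end{proof}

\begin{remar}
For exponential claims $Q(s)\sim\nu s$, so that $W(x)=\exp(-x^{-\rho\nu+o(1)})$. For $\bar F(z)=\exp(-z^k)$, case (i) holds if $k<1$, while for $k>1$
\[
\log(1/W(x))\sim\big[(1-1/k)\rho\log(1/x)\big]^{k/(k-1)}.
\]
The dividing line is not the existence of exponential moments. Tails equal to $\exp(-z/\log^kz)$ for large $z$, with $k>0$, have no such moments, and they fall under case (i) exactly when $k>1$.
\end{remar}

\subsection{The Case of $K=\Kh$}

The strict inequality in Theorem \ref{T1} cannot be relaxed.

\begin{prop}
If $Y$ is unbounded and $K=\Kh>0$, then $W(x)\sim mx$ as $x\downarrow0$, where $m=\lambda(P+c^+\nu)/p$.
\end{prop}

\begin{proof}
Here $P\ge0$, and Proposition \ref{pol}(a) gives $\limsup W(x)/x\le m$. Suppose that $P=0$. A maximizing sequence for $W(y)-c^+y$ then stays away from zero, because the supremum is $K>0$ and $W(0+)=0$. Calls up to its points give $W(x)\ge c^+x$ for small $x$. This contradicts $m=\lambda c^+\nu/p<c^+$. Hence $P>0$.

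Fix $0<m_2<m$. By continuity of $P$, \eqref{eq:claim} holds with $n=1$ for all small $\ell$, uniformly for call costs near $K$. Suppose that $W_K(\ell)<m_2\ell$ for such an $\ell$. The same is then true for some $K'<K$ near $K$. Proposition \ref{comp}(b), with $\phi(x)=m_2x$ on $[0,\ell]$, gives $W_{K'}(0)=0$. This contradicts the definition of $\Kh$.
\end{proof}

\section{The Threshold in the Diffusion Limit}

In this section $Y$ may be bounded. Replace $(Y,\lambda,p)$ by
\[
\eps Y,\qquad\lambda_\eps=\lambda/\eps^2,\qquad p_\eps=\mu+\lambda\nu/\eps .
\]
This leaves $\mu$, $\sigma$, $w$ and $\Kd$ unchanged. A subscript $\eps$ marks the quantities of the scaled model, and limits are taken as $\eps\downarrow0$. Put
\[
\Lambda(y)=y^{2+\omega}\bar F(y).
\]

\begin{theor}\label{T2}
Assume that $\E[Y^2\log(1+Y)]<\infty$.

(i) Always $\liminf\Kh_\eps\ge\Kd$. Moreover, $\Kh_\eps\to\Kd$ if and only if $\Lambda(y)\to\infty$ as $y\to\infty$.

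(ii) $\Kh_\eps\to\infty$ if and only if $\Lambda(y)\to0$. If $\bar F(y)\asymp y^{-\alpha}$ with $\alpha>2+\omega$, then $\Kh_\eps\asymp\eps^{-(1-\gamma)(\alpha-2-\omega)}$.

(iii) For fixed $K>\Kd$, we have $W_\eps(x)\to w(x)$ for every $x\ge0$. If also $\Lambda(y)\to0$, then
\[
W_\eps(0)\sim a\left(\frac{a\gamma\nu\,\eps}{K-\Kd}\right)^{\omega}.
\]
\end{theor}

The proof occupies four propositions, for which we fix some notation. Let $\delta=1/\log(1/\eps)$ and $T(y)=\E[Y^2;Y>y]$. The moment assumption gives $T(y)=o(1/\log y)$. Put
\[
k(q,\pi)=\mu\pi q-\tfrac12\sigma^2\pi^2q(1-q).
\]
Direct calculation shows that, for $0<q<1$,
\begin{equation}\label{eq:k}
\max_\pi k(q,\pi)=\frac r\omega\,\frac q{1-q},\qquad k(q,1/x_0)-r=\frac{\sigma^2}{2x_0^2}(q-\gamma)(q-\gamma+1).
\end{equation}
Uniformly in $0<q<1$ and $t\ge0$,
\[
(1-t)_+^q-1+qt+\tfrac12q(1-q)t^2=O(t^2\min(t,1)).
\]
Also $\E[Y^2\min(\eps Y,1)]\le\sqrt\eps\,\E Y^2+T(\eps^{-1/2})=o(\delta)$. Hence, for each fixed $\iota>0$,
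\begin{equation}\label{eq:kap}
\kappa_\eps(\gamma+\iota\delta,x_0)-r=\frac{\sigma^2\iota\delta}{2x_0^2}+o(\delta).
\end{equation}

Fix $n\ge1$. Let $\eps\to0$ along a sequence, and let $\eta=\eta(\eps)$ be bounded with $\eta\ge\eps^n$ for small $\eps$. The relevant scale of the reserve is $S=\eta\eps^{1+\omega}$. With $H=e^{n+1+\omega}$, we have for small $\eps$
\begin{equation}\label{eq:S}
S^\gamma=\eta^\gamma\eps^\omega,\qquad S^{\gamma-1}=\eta^{\gamma-1}/\eps,\qquad 1\le S^{-\delta}\le H .
\end{equation}
Note that $\eta^{\gamma-1}$ is bounded away from zero. The constants $c,C,c_i,C_i,Z$ below may depend on $n$ and on the model, but not on $K$, $\eta$ or the sequence.

\subsection{Lower Bounds}

\begin{prop}\label{conv}
Let $K=K(\eps)$ satisfy $K\eps^{-2}\bar F(x_0/\eps)\to0$, as it does when $K$ is constant. Then $\liminf W_\eps(x)\ge w(x)$ for $x>0$, and $P_\eps\le K-\Kd+o(1)$.
\end{prop}

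\begin{proof}
An initial refund to $\bar B$ reduces the case $x\ge\bar b$ to $x<\bar b$. Fix $0<\iota<\min(x,\bar B)$. Use the retention $u^*(X(t-))$, and refund down to $\bar B$ on reaching $\bar b$. When the reserve first falls below $\iota$, call for any deficit and set $u=0$ forever.

Extend $w|_{[\iota,\bar b]}$ to a nondecreasing $C^2$ function $\psi$ on $(-\infty,\bar b]$ that is constant near $-\infty$. Then $\psi''$ is bounded and uniformly continuous. By Taylor's formula and (W2), $\A_\eps^{u^*}\psi\to0$ uniformly on $[\iota,\bar b]$. By Dynkin's formula and (W3), the refunds earn at least $w(x)-w(\iota)-o(1)$.

A deficit requires $\eps Y>x_0$. The expected discounted cost of the call is therefore at most $(\lambda_\eps/r)\E[K+c^+\eps Y;\eps Y>x_0]$, which tends to zero. Let $\iota\downarrow0$. The bound on $P_\eps$ follows from the case $x=\bar A$.
\end{proof}

\begin{prop}\label{thrlow}
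There is $c>0$ such that, if $\Lambda(x_0/\eps)\le\eta$ along the sequence, then $\Kh_\eps\ge\Kd+c\eta^{\gamma-1}$ for small $\eps$.
\end{prop}

\begin{proof}
Let $K=\Kd+c\eta^{\gamma-1}$ and $d=2c\eta^{\gamma-1}$. By \eqref{eq:S},
\[
D:=\lambda_\eps d\,\bar F(x_0/\eps)\le2c\lambda x_0^{-2-\omega}S^\gamma\to0 .
\]
Since $K/d$ is bounded, Proposition \ref{conv} applies. For small $\eps$ it gives $P_\eps\le d$ and $W_\eps(x_0)\ge h:=w(x_0)/2$.

Let $q=\gamma+\delta$. By \eqref{eq:kap}, for small $\eps$ and all $0<t<x_0$,
\[
\lambda_\eps c^+t\,\E(\eps Y/x_0-1)^+\le\lambda c^+t\,x_0^{-2}\,T(x_0/\eps)\le h(t/x_0)^q[\kappa_\eps(q,x_0)-r].
\]
Proposition \ref{pol}(b), with $y=z=x_0$, now yields
\[
W_\eps(S)\ge h(S/x_0)^q-D/r\ge(c_1-C_1c)S^\gamma
\]
for some $c_1,C_1>0$ independent of $c$.

Finally, $\lambda_\eps S/p_\eps\le\eta\eps^\omega/\nu\to0$, and $d+c^+\eps\nu\le2d$ for small $\eps$. If $c<c_1/C_1$, Proposition \ref{pol}(a) gives
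\[
W_\eps(0)\ge\big[\tfrac12(c_1-C_1c)-4c/\nu\big]S^\gamma .
\]
This is positive when $c$ is small.
\end{proof}

\begin{prop}\label{exact}
Let $\Lambda(y)\to0$, let $K>\Kd$ be fixed, and let $\eta$ be a constant with $a\gamma\nu\eta^{\gamma-1}>K-\Kd$. Then $\liminf\eps^{-\omega}W_\eps(0)\ge a\eta^\gamma$.
\end{prop}

\begin{proof}
Fix a small $\iota\in(0,1)$. Put $q=\gamma+\iota\delta$, $d=K-\Kd+\iota$ and $y=x_0/2$. Let $\psi(x)=(1-\iota)a(x+S)^q$ on $[0,y]$ and $\psi(x)=c^+x-d$ for $x<0$. Until the reserve leaves $[0,y)$, use $u=1$ on $[0,\iota S)$ and $u=(x+S)/x_0$ on $[\iota S,y)$. By Proposition \ref{conv}, $\psi\le W_\eps$ at the exit point when $\eps$ is small.

On $[\iota S,y)$, a deficit requires $\eps Y>\iota x_0/2$. Comparing $\psi$ with $(1-\iota)a(x+S)_+^q$, we find
\[
\A_\eps^u\psi(x)\ge\psi(x)[\kappa_\eps(q,x_0)-r]-\lambda_\eps\E[d+\psi(0)+c^+\eps Y;\ \eps Y>\iota x_0/2].
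\]
The first term is nonnegative by \eqref{eq:kap}. The second is $o(\eps^\omega)$ because $\Lambda\to0$.

On $[0,\iota S)$, we have $\A_\eps^1\psi\ge\lambda_\eps[\nu\eps\psi'(\iota S)-d-o(1)]$, and
\[
\nu\eps\psi'(\iota S)\to(1-\iota)(1+\iota)^{\gamma-1}e^{-\iota(1+\omega)}\,a\gamma\nu\eta^{\gamma-1}.
\]
This limit exceeds $d$ if $\iota$ is small, and then $\A^1_\eps\psi\ge0$ there for small $\eps$.

Dynkin's formula gives $W_\eps(0)\ge\psi(0)-o(\eps^\omega)$. Since $\eps^{-\omega}\psi(0)\to(1-\iota)e^{-\iota(1+\omega)}a\eta^\gamma$, it remains to let $\iota\downarrow0$.
\end{proof}

\subsection{The Upper Bound}

\begin{prop}\label{thrup}
There are $C>a\gamma\nu$ and $Z\ge1$ with the following properties. Let $L>a\gamma\nu$ be a constant, and let $K=\Kd+L\eta^{\gamma-1}$.

(a) We have $\limsup S^{-\gamma}W_\eps(0)\le a$, and $\limsup W_\eps(x)\le w(x)$ for $x\ge0$.

(b) If $L\ge C$ and $\Lambda(Z/\eps)\ge\eta$ along the sequence, then $W_\eps(0)=0$ for small $\eps$.
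\end{prop}

\begin{proof}
$1^\circ$. \emph{The test function.} Put $L'=(L+a\gamma\nu)/2$, $d=L'\eta^{\gamma-1}$, $q=\gamma-\delta$ and $b_1=\max(1,\bar b)$. Fix $\theta>0$ so small that
\begin{equation}\label{eq:theta}
\theta\le\min(1,c^+-c^-),\qquad\theta b_1\le(L-L')\inf\eta^{\gamma-1},\qquad\nu(a\gamma+\theta H)<L' .
\end{equation}
Define
\[
f(v)=w(v)+\theta v^q,\qquad
\phi(x)=\begin{cases}f(x+S)-f(S),&x\ge0,\\ c^+x-d,&x<0.\end{cases}
\]
The impulse inequality of Proposition \ref{comp}(a) holds for refunds by (W3). Since $f'\le c^+$ on $[b_1,\infty)$,
\[
\int_0^\infty(f'-c^+)^+dv\le\Kd+\theta b_1\le K-d .
\]
This gives the inequality for calls, from negative as well as nonnegative reserves.

Let $w_2=w''$ on $(0,\bar b)$ and $w_2=w''(\bar b-)$ on $[\bar b,\infty)$. Put $f_2(v)=w_2(v)-\theta q(1-q)v^{q-2}$. By (W1), $f_2$ is nondecreasing and $f''\le f_2$ almost everywhere. The inequality in (W2), with $w_2$ in place of $w''$, extends to $[\bar b,\infty)$, since there $w$ increases while $w'$ and $w_2$ are constant. Hence
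\begin{equation}\label{eq:slack}
\mu uf'(v)+\tfrac12\sigma^2u^2f_2(v)-rf(v)\le\theta v^q[k(q,u/v)-r]\qquad(v>0).
\end{equation}
Write $\hat v=\min(v,1)$. By (W1) and \eqref{eq:S}, there is $C_0$, independent of $\theta$ and $L$, such that for $v\ge S$
\begin{equation}\label{eq:bds}
C_0^{-1}\hat v^{\gamma-1}\le f'(v)\le C_0\hat v^{\gamma-1},\qquad|f_2(v)|\le C_0\hat v^{\gamma-2},\qquad f(S)\le C_0S^\gamma .
\end{equation}

$2^\circ$. \emph{The generator.} Fix $x\ge0$ and $u\in(0,1]$. Put
\[
v=x+S,\qquad s=u\hat v^{\gamma/2-1},\qquad J=u\eps Y,\qquad t=\eps sY .
\]
On $\{J\le x\}$, Taylor's formula gives $\phi(x-J)-\phi(x)\le-Jf'(v)+\frac12J^2f_2(v)$. On $\{J>x\}$, we have $\phi(x-J)-\phi(x)\le-d$. By \eqref{eq:bds}, $Jf'(v)\le C_0t$ and $J^2|f_2(v)|\le C_0t^2$.

As $d$ is bounded away from zero, there is $M$, independent of $\eps$, with $(C_0t+C_0t^2-d/2)^+\le Mt^2\ind_{t>1/M}$ for all $t\ge0$. In both cases, therefore,
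\[
\phi(x-J)-\phi(x)\le-Jf'(v)+\tfrac12J^2f_2(v)+Mt^2\ind_{t>1/M}-\tfrac d2\ind_{J>x}.
\]
Taking expectations, we obtain
\begin{equation}\label{eq:gen}
\A_\eps^u\phi(x)\le\mu uf'(v)+\tfrac12\sigma^2u^2f_2(v)-r\phi(x)+\mathcal E-\tfrac12\lambda_\eps d\,\bar F\Big(\frac x{u\eps}\Big),
\end{equation}
where $\mathcal E=\lambda Ms^2\,T(1/(M\eps s))$.

By the definition of $k$ and \eqref{eq:k}, there are $c_0>0$ and $\pi_1\ge1$ such that, for small $\eps$,
\[
k(q,\pi)-r\le-c_0\delta\quad(\pi\ge0),\qquad k(q,\pi)-r\le-c_0\pi^2\quad(\pi\ge\pi_1).
\]
Fix $\zeta>0$ with $\lambda M\,T(1/(M\zeta))\le\theta c_0$. The estimates in the next three steps hold for small $\eps$, uniformly in $x$ and $u$.

$3^\circ$. \emph{The case $\eps s\le\zeta$.} Put $\pi=u/v$. Then $s\le\max(1,\pi)$ and $s^2\le\max(1,\pi^2)v^q$. If $\pi\ge\pi_1$, then $\mathcal E\le\theta c_0\pi^2v^q$ by the choice of $\zeta$. If $\pi<\pi_1$, then
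\[
\mathcal E\le\lambda M\pi_1^2v^q\,T(1/(M\pi_1\eps))\le\theta c_0\delta v^q .
\]
In either case, \eqref{eq:slack} and \eqref{eq:gen} give
\begin{equation}\label{eq:A}
\A_\eps^u\phi(x)\le rf(S)-\tfrac12\lambda_\eps d\,\bar F(x/(u\eps)).
\end{equation}

$4^\circ$. \emph{The case $\eps s>\zeta$.} Here $\hat v^{1-\gamma/2}<\eps/\zeta$, so $v=o(1)$. Also $x/(u\eps)\le v^{\gamma/2}/\zeta=o(1)$. A claim therefore causes a deficit with probability $1-o(1)$. Moreover, $f'(v)\le f'(S)\le(a\gamma+\theta H)\eta^{\gamma-1}/\eps$. Since $\phi$ is nondecreasing, \eqref{eq:theta} gives
\[
\A_\eps^u\phi(x)\le p_\eps f'(S)-\lambda_\eps d(1-o(1))\le\lambda_\eps\eta^{\gamma-1}\big[\nu(a\gamma+\theta H)-L'+o(1)\big]\le0 .
\]

$5^\circ$. \emph{The case $x\ge Zu$}, where $Z=\max\{1,\,C_0(\mu C_0+\frac12\sigma^2C_0+1)/r\}$. Now $u\le\hat v$, so $s\le1$ and $\mathcal E\le s^2$. By \eqref{eq:bds}, $\phi(x)\ge C_0^{-1}x\hat v^{\gamma-1}$, and so $s^2\le u\hat v^{\gamma-1}\le C_0\phi(x)/Z$. From \eqref{eq:gen},
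\[
\A_\eps^u\phi(x)\le\big[(\mu C_0+\tfrac12\sigma^2C_0+1)C_0/Z-r\big]\phi(x)\le0 .
\]

$6^\circ$. \emph{Conclusion.} By $3^\circ$ and $4^\circ$, the function $\phi+f(S)$ satisfies the hypotheses of Proposition \ref{comp}(a). Thus $W_\eps(x)\le f(x+S)$ for $x\geq 0$. We have $f(S)\le(a+\theta H)S^\gamma$ and $f(x+S)\to w(x)+\theta x^\gamma$. Letting $\theta\downarrow0$ proves (a).

For (b), take $C=\max\{2a\gamma\nu,\,4rC_0Z^{2+\omega}/\lambda\}$. If $x<Zu$, then
\[
\tfrac12\lambda_\eps d\,\bar F(x/(u\eps))\ge\tfrac12\lambda_\eps d\,\bar F(Z/\eps)\ge\tfrac14\lambda LZ^{-2-\omega}S^\gamma\ge rf(S).
\]
Together with \eqref{eq:A}, $4^\circ$ and $5^\circ$, this shows that $\A_\eps^u\phi\le0$ in every case. Hence $W_\eps(0)\le\phi(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $K<\Kd$, Proposition \ref{conv} gives $W_\eps(0)\ge W_\eps(\bar A)-c^+\bar A-K>0$ for small $\eps$. Thus $\liminf\Kh_\eps\ge\Kd$.

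Take $n=1$ and $\eta$ constant. If $\Lambda\to\infty$, Proposition \ref{thrup}(b) gives $\limsup\Kh_\eps\le\Kd+C\eta^{\gamma-1}$ for every $\eta$, so $\Kh_\eps\to\Kd$. Otherwise $\Lambda(y_j)\le\eta$ for some $\eta$ and some $y_j\to\infty$. Along $\eps_j=x_0/y_j$, Proposition \ref{thrlow} keeps $\Kh_\eps$ away from $\Kd$. This proves (i).

If $\Lambda\to0$, Proposition \ref{thrlow} applies for every $\eta>0$, so $\Kh_\eps\to\infty$. Otherwise $\Lambda(y_j)\ge\eta>0$ for some $y_j\to\infty$, and Proposition \ref{thrup}(b) bounds $\Kh_\eps$ along $\eps_j=Z/y_j$. For a power tail, take $n=\alpha$ and apply the two propositions with $\eta=\Lambda(x_0/\eps)$ and $\eta=\Lambda(Z/\eps)$, respectively. Both are of order $\eps^{\alpha-2-\omega}$. This proves (ii).

For (iii), define $\eta_*$ by $a\gamma\nu\eta_*^{\gamma-1}=K-\Kd$. Proposition \ref{thrup}(a) applies for every constant $\eta>\eta_*$, with $L=(K-\Kd)\eta^{1-\gamma}$. With Proposition \ref{conv}, it gives $W_\eps(x)\to w(x)$ and $\limsup\eps^{-\omega}W_\eps(0)\le a\eta_*^\gamma$. If $\Lambda\to0$, Proposition \ref{exact} applies for every $\eta<\eta_*$ and gives the matching lower bound. Finally, $\eta_*^\gamma=(a\gamma\nu/(K-\Kd))^\omega$.
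\end{proof}

\section{Conclusions}

The diffusion model sees only $\mu$ and $\sigma$, but the fate of a poorly capitalized mutual depends on the claim tail. Fix $K>\Kd$ and consider a sufficiently large portfolio. If the claims are Pareto with index between $2$ and $2+2r\sigma^2/\mu^2$, Theorems \ref{T1} and \ref{T2} show that there is a positive level of reserve below which the mutual should retain no business. If the claims are exponential, it is worth operating even with an empty reserve. The two portfolios can have the same diffusion approximation.

The constant in Theorem \ref{T2}(iii) has a simple meaning. A mutual with no reserve can collect a little capital by retaining everything for a short time, at the risk of a call. This acts as financing at the proportional cost $(K-\Kd)/(\nu\eps)$. To leading order $W_\eps(0)=w(S)$, where $w'(S)$ equals that cost. So for light tails the shift found in \cite{LTY} below the threshold reappears above it, on the scale $\eps^{1+\omega}$.

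We have not described the optimal policy at reserves where the value is positive, and we do not claim that it is a single band. By Proposition \ref{conv}, the level $x_*$ tends to zero with $\eps$ for fixed $K$; its rate remains open.

\end{document}
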